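# Polynomial-Size Relaxations for the Balanced Vertex k-Separator Problem with Fixed k

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Balanced Vertex $k$-Separator Problem asks for the fewest vertices whose removal splits an $n$-vertex graph into $k$ pairwise disconnected subsets whose sizes differ by at most $q$. Cornaz et al. gave a formulation whose linear relaxation is solvable in polynomial time. We show that this relaxation may contain points that remove at most $k$ vertices and lie at $\ell_1$-distance $n/2-k$ from the integer hull. For fixed $k$, we construct a polynomial-size relaxation that contains every solution removing at most $s$ vertices and, for $s\ge\ln n$, lies within distance $\exp(O(\sqrt{\ln n\ln s}))$ of the integer hull. For fixed $k$ and $q$, and $\ln^4 n\le s\le n$, we prove that this is the best worst-case bound for polynomial-size linear programs, up to the constant in the exponent. The lower bound needs no complexity assumption. We also correct the known characterization of the facet-defining $W$-balanced inequalities.**

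## I. Introduction

Vertex separators are used to divide a large computation into independent tasks of similar size. Their polyhedral study goes back at least to Balas and de Souza [2]. Given a graph $G=(V,E)$ with $n\ge2$ vertices and integers $k\ge2$ and $q\ge0$, the *Balanced Vertex $k$-Separator Problem* (BVKSP) asks for a smallest set $V_0$ such that $V\setminus V_0$ splits into sets $V_1,\dots,V_k$ that have no edges between them and differ in size by at most $q$.

Cornaz, Furini, Lacroix, Malaguti, Mahjoub and Martin [1] studied the polytope of the BVKSP. They also proposed an exponential-size formulation and proved that its pricing problem is polynomial. This approach was later strengthened by clique constraints for the vertex $k$-cut problem, which has no balance condition [3], [4].

The closest approximation results are those of Räcke, Schwartz and Stotz [5], who obtain the ratio $\tilde O(\sqrt n)$ for unweighted vertex bisection, and of Chlamtáč, Dinitz and Makarychev [6] on Minimum $k$-Union. The lower bounds in [6] are either conditional or concern specific relaxations.

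We ask how close to the integer hull a polynomial-size relaxation can be. Let $K=\{1,\dots,k\}$. A *labeling* is a map $y:V\to K\cup\{0\}$, with classes $V_i=y^{-1}(i)$. It is *proper* if no edge joins two different nonzero labels, *balanced* if $|V_i|-|V_j|\le q$ for all $i,j\in K$, and *feasible* if it is both. Classes may be empty, as in the polytope of [1]. We identify a labeling with its incidence vector in $\{0,1\}^{V\times K}$.

Let $P=P(G,k,q)$ be the convex hull of the feasible labelings, and $P_s$ the convex hull of those with $|V_0|\le s$. An *$s$-relaxation* is a polyhedron $Q\supseteq P_s$. Its *size* is the least number of inequalities in a linear system that projects onto $Q$. Its *error* is
$$\sup_{y\in Q}\ \min_{x\in P}\|y-x\|_1 .$$
For every objective with coefficients in $[-1,1]$, the maximum over $Q$ exceeds the maximum over $P$ by at most the error. Put $L=\lceil\log_2n\rceil+1$.

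**Theorem 1:** There are an absolute constant $c_0$ and a function $\Delta(n,s)$, nondecreasing in $s$, with $\Delta(n,0)=0$ and
$$\Delta(n,s)\le c_0\min\Big\{L^4\exp\sqrt{2\ln n\,\ln(c_0sL^5)},\ \ s\,n^{1/3}L^9\Big\}\qquad(1\le s\le n),$$
such that the following holds. Given $G,k,q$ and $s$, one can construct in time $n^{O(k)}$ an $s$-relaxation $Q_s$ of size $n^{O(k)}$ and error at most $k\Delta(n,s)$.

**Theorem 2:** There is an absolute constant $c_1>0$ with the following property. Fix $k\ge2$ and $q\ge0$. For all large $n$ and all integers $s$ with $\ln^4n\le s\le n$, there is a bipartite graph on $n$ vertices for which every $s$-relaxation of size at most $2^{\min\{s^{1/3},\,n^{c_1}\}}$ has error at least $\exp(c_1\sqrt{\ln n\ln s})$.

Thus, for fixed $k,q$ and $\ln^4n\le s\le n$, the best worst-case error at polynomial size is $\exp(\Theta(\sqrt{\ln n\ln s}))$. This is $n^{o(1)}$ when $s=n^{o(1)}$, whereas the relaxations of [1] have linear error already for $s=k$. Unlike the running time in [1], our size bound is polynomial only for fixed $k$.

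Section II examines the formulations of [1]. Section III proves Theorem 1 and bounds the resulting integrality gap. Section IV proves Theorem 2. We end this introduction with notation.

We identify vertex sets with the subgraphs they induce. For $X\subseteq H\subseteq V$, let $N_H(X)$ be the set of vertices of $H\setminus X$ with a neighbor in $X$. A *separation* of $C\subseteq V$ is a pair $(A,B)$ with $A\cup B=C$ and no edge between $A\setminus B$ and $B\setminus A$. A nonempty set $C$ is an *$h$-expander* if $\min\{|A|,|B|\}\le h|A\cap B|$ for all its separations. Such a set is connected. We write $x^i(X)=\sum_{v\in X}x_v^i$.

## II. Compact and exponential-size formulations

The strengthened compact formulation of [1] has binary variables $x_v^i$ and constraints
$$\sum_{j\in K}x_v^j\le1,\qquad x_u^i+\sum_{j\ne i}x_v^j\le1\quad(uv\in E),$$
together with *$W$-balanced inequalities*
$$x^i(V)-x^j(V\setminus W)\le q\qquad(i\ne j). \tag{1}$$
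The choice $W=\emptyset$ gives the balance condition. Let $W^*$ be the set of vertices $v$ for which no feasible labeling has $v\in V_j$ and $|V_i|>q$. By symmetry, it does not depend on $i$ and $j$.

**Proposition 1:** Inequality (1) is valid for $P$ if and only if $W\subseteq W^*$. For $1\le q<n$, it defines a facet if and only if $W=W^*$ and every vertex has at least $q$ non-neighbors other than itself.

*Proof:* If a feasible labeling has $|V_i|>q$, then all its classes $V_1,\dots,V_k$ are nonempty. Hence each $v\notin W^*$ admits a feasible labeling $x(v)$ with $V_j=\{v\}$, $|V_i|=q+1$ and the other $k-2$ classes singletons. It violates (1) if $v\in W$. Conversely, let $W\subseteq W^*$. Then (1) is trivial when $|V_i|\le q$, and is the balance condition otherwise.

Let $1\le q<n$. Then $P$ contains $0$ and the unit vectors, so it is full-dimensional. If $v\in W^*\setminus W$, or if $v$ has fewer than $q$ non-neighbors, then $x_v^j=0$ on the face of (1), which is therefore not a facet.

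Otherwise, let $ax=a_0$ hold on the face. Taking any $q$-set as $V_i$, with the other $k-1$ classes empty, shows that all $a_v^i$ equal some $\lambda$, and that $a_0=\lambda q$. Taking $V_l=\{v\}$ and $q$ non-neighbors of $v$ as $V_i$ gives $a_v^l=0$ whenever $l\notin\{i,j\}$, or $l=j$ and $v\in W$. Finally, $x(v)$ gives $a_v^j=-\lambda$ for $v\notin W$. So the equation is a multiple of (1). ∎

This corrects [1, Proposition 7] for $k\ge3$. On $k-1$ disjoint cliques of size $q+k$, the set $W$ used there is empty and the condition stated there holds. However, $W^*=V$, so the inequality is not a facet.

The exponential-size formulation has variables $z_S^i$ for $S\subseteq V$, with $x_v^i=\sum_{S\ni v}z_S^i$. It requires the balance condition and $\sum_Sz_S^i=1$ for each $i$. It also requires that the sets meeting any given vertex or edge have total weight at most $1$. The empty set may be excluded.

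**Proposition 2:** Let $n\ge2(q+k)$ be even and let $G=K_{n/2,n/2}$. The linear relaxations of both formulations, with all valid inequalities (1), contain a point with $\sum_ix^i(V)\ge n-k$ at distance at least $n/2-k$ from $P$.

*Proof:* Put $\delta=(k-1)/(n-2)\le1/2$. Set $z_V^i=(1-2\delta)/k$, $z_{\{v\}}^i=\delta/k$ for all $v$, and all other variables to $0$. Then $\sum_Sz_S^i=1$, each edge meets weight $1$, and $x_v^i=(1-\delta)/k$. Since $W^*=\emptyset$, all constraints hold. Moreover, $n\delta\le k$.

A feasible labeling that keeps vertices on both sides of $G$ uses only one nonzero label, so it keeps at most $q$ vertices. Every point of $P$ therefore has coordinate sum at most $n/2$. ∎

This graph has no triangle, so the clique constraints of [3], [4] do not remove the point.

## III. Flow formulation

We build a recursive decomposition of $G$ that assigns a cost to every labeling. Feasible labelings with few zeros will have small cost, and labelings of small cost will be nearly proper. The labelings of small cost will correspond to paths in an acyclic network.

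Dynamic programming over recursive sparse cuts appears in [5] and [7]. Least expanding sets are used in [6], and cuts are improved by flow computations in [8]. We combine these ideas with a grouping of small components by confluent flows, which allows the decomposition to be repeated inside each group.

We use three known results.

**(F1)** [9], [10]. There is an integer $\beta=O(L)$ such that, given a connected set $C$ and a nonempty $T\subseteq C$, one can find in polynomial time a separation of $C$ whose *$T$-sparsity* $|A\cap B|/\min\{|A\cap T|,|B\cap T|\}$ is at most $\beta$ times the minimum.

**(F2)** [11]. Suppose that nonnegative vertex supplies can be routed fractionally to a set $Z$ of sinks, so that supply plus inflow is at most $\kappa$ at each vertex. Then one can find in polynomial time disjoint connected sets $T_z\ni z$, for $z\in Z$, that cover all vertices of positive supply and each have supply at most $(1+\ln|Z|)\kappa$.

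**(F3)** A linear function of the incidence vectors $a$ of $A$ and $a'$ of $A\setminus B$ can be maximized over the separations of $C$ in polynomial time, also under a restriction $A\setminus B\subseteq U$. Indeed, the constraints are $a'_u\le a_v$ for $u=v$ or $uv\in E$. They are totally unimodular, as in [1, Proposition 8].

### A. Expanders, separators and bundles

In this subsection and the next, $w>0$ is rational and $h=\beta w$. Put $\theta=1+\beta L$ and $\gamma=(\beta+2)\theta=O(L^3)$.

**Proposition 3:** Let $C$ be an $h$-expander and $S\subseteq C$. Let $M$ be a largest component of $C\setminus S$, with $M=\emptyset$ if $S=C$. Then $|C\setminus M|\le3h|S|$.

*Proof:* If $|M|\ge|C|/3$, let $X=M$. Otherwise, let $X$ be a minimal union of components with $|X\cup S|\ge|C|/3$, so that $|X|<2|C|/3$. In both cases, each side of the separation $(X\cup S,C\setminus X)$ has at least $|C\setminus M|/3$ vertices. ∎

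For $Z\subseteq C$, let $D_v$ be the component of $v$ in $C\setminus Z$. We use the usual potential for expander decompositions,
$$\Phi(Z)=|Z|+\frac1w\sum_{v\in C\setminus Z}\log_2(2|D_v|).$$
Each logarithm lies between $1$ and $L$.

**Proposition 4:** Any $Z\subseteq C$ can be enlarged in polynomial time, without increasing $\Phi$, until all components of $C\setminus Z$ are $h$-expanders. Starting from $Z=\emptyset$, the resulting set has size at most $L|C|/w$.

*Proof:* Apply (F1) to each component $D$, with $T=D$. If the returned sparsity exceeds $1/w$, then $D$ is an $h$-expander.

Otherwise, name the sides so that $|A|\le|B|$, and add the nonempty set $A\cap B$ to $Z$. Each vertex of $A$ either enters $Z$ or has its component at least halved. Hence $\Phi$ changes by at most $|A\cap B|-|A|/w\le0$. There are at most $n$ such steps. The last claim follows from $|Z|\le\Phi(Z)\le\Phi(\emptyset)$. ∎

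**Proposition 5:** Given an $h$-expander $C$, one can find in polynomial time a nonempty set $Z_C\subseteq C$ such that:

(a) every component of $C\setminus Z_C$ is an $h$-expander of size at most $|C|/2$;

(b) $|Z_C\cap F|\le\gamma|N_C(F)|$ for every $F\subseteq C$ with $|F|\le|C|/4$.

*Proof:* Start with $Z=C$ and maintain (a). As $C$ is connected, $Z$ stays nonempty. Call a separation *improving* if $|A\setminus B|\le|C|/2$ and $|Z\cap A|>\theta|A\cap B|$.

Given an improving separation, replace $Z$ by $(Z\setminus A)\cup(A\cap B)$. Each new component lies in $A\setminus B$ or in an old component, so it has size at most $|C|/2$. Only the logarithms of vertices in $A\setminus B$ can increase, and $|A\setminus B|\le\min\{|A|,|B|\}\le h|A\cap B|$. Hence $\Phi$ changes by at most
$$-|Z\cap A|+|A\cap B|+L|A\setminus B|/w\ \le\ -|Z\cap A|+\theta|A\cap B|\ \le\ -1 .$$
Then restore (a) by Proposition 4. Since $\Phi(C)=|C|$, there are at most $n$ improvements.

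We look for an improving separation in two ways. First, apply (F1) with $T=Z$. A separation of sparsity below $1/\theta$ is improving once its smaller side is named $A$. If none is returned, then every separation satisfies
$$\min\{|Z\cap A|,|Z\cap B|\}\le\beta\theta|A\cap B|. \tag{2}$$
Second, use (F3) to maximize
$$|Z\cap A|-\theta|A\cap B|-2|Z|\,|A\setminus B|/|C|.$$
A positive value forces $|A\setminus B|<|C|/2$, so it gives an improving separation.

When both searches fail, let $Z_C=Z$. For $F$ as in (b), take $A=F\cup N_C(F)$ and $B=C\setminus F$. The second search gives $|Z\cap A|\le\theta|A\cap B|+|Z|/2$, and hence $|Z\cap A|\le|Z\cap B|+2\theta|A\cap B|$. Together with (2), this proves (b). ∎

**Proposition 6:** Let $Z\subseteq H\subseteq V$, and let $\mathcal D$ be a family of disjoint connected subsets of $H\setminus Z$, each of size at most $h$. Suppose that, for every $S\subseteq H$, the members that avoid $S$ and have no path to $Z$ in $H\setminus S$ have total size at most $4h|S|$.

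Then $\mathcal D$ can be partitioned in polynomial time into groups whose unions, called *bundles*, have size at most $5hL$, and such that every $F\subseteq H$ meets at most $2|N_H(F)|+|F\cap Z|$ bundles.

*Proof:* Place supply $|D|$ on one vertex of each $D\in\mathcal D$. The members meeting a set $S$ have total size at most $h|S|$. So $S$ separates at most $5h|S|$ units of supply from $Z$. By the max-flow min-cut theorem, (F2) applies with $\kappa=5h$. Group the members according to the set $T_z$ containing their chosen vertex.

At most $|N_H(F)|$ members meet $N_H(F)$. Any other member meeting $F$ lies in $F$, so its set $T_z$ meets $F$. Then either $T_z$ meets $N_H(F)$ or $z\in F$. The bound follows because the sets $T_z$ are disjoint. ∎

### B. Decomposition of a block

A *block* is a pair $(U,H)$ with $U\subseteq H\subseteq V$. We decompose it in polynomial time as follows.

By (F3), find $X\subseteq U$ maximizing $|X|-w|N_H(X)|$. Comparing $X$ with $\emptyset$ and with $X\cup X'$ gives
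$$|N_H(X)|\le|U|/w,\qquad |X'\setminus X|\le w|N_H(X')|\quad\text{for all }X'\subseteq U. \tag{3}$$
Apply Proposition 4 to $U\setminus N_H(X)$, starting from the empty set. Let $Y$ be the union of the resulting set and $N_H(X)$. Then
$$|Y|\le2L|U|/w. \tag{4}$$
The components of $U\setminus Y$ are $h$-expanders, which we call *cells*. A cell is *free* if it lies in $X$, in which case all its neighbors in $H$ belong to $Y$. Every other cell avoids $X$ and is called *attached*.

Call a set *small* if its size is at most $h$, and *large* otherwise. The *clusters* are the large cells and, recursively, the large components of $C\setminus Z_C$ for each cluster $C$. Each vertex lies in at most $L$ clusters. The *nodes* of the block are the clusters and the following sets.

1. The small free cells.
2. The bundles obtained from the small attached cells by Proposition 6, with $Z=H\setminus U$. To check the hypothesis, apply (3) to the set $X'$ of vertices of $H\setminus S$ with no path to $Z$ in $H\setminus S$. It satisfies $X'\subseteq U$ and $N_H(X')\subseteq S$.
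3. For each cluster $C$, the bundles obtained from the small components of $C\setminus Z_C$ by Proposition 6, applied in $C$ with $Z=Z_C$. The members concerned by the hypothesis are components of $C\setminus S$. There are none if $S=\emptyset$. Otherwise, Proposition 3 bounds their total size by $3h|S|+h$.

The nodes form a forest under inclusion. Its roots partition $U\setminus Y$, and every free cell is a root. The children of a cluster $C$ partition $C\setminus Z_C$.

Given a *default label* $i\in K$, a *choice* consists of a label in $K$ for each free cell and a family $\mathcal O$ of pairwise disjoint nodes, said to be *opened*. For $v\in U\setminus Y$, let $\lambda(v)$ be the label of its cell if that cell is free, and $i$ otherwise. The function $\lambda$ is constant on each cell and on each node. For a labeling $y$, put
$$F=\{v\in U:y(v)\notin\{0,i\}\},\qquad \hat F=\{v\in U\setminus Y:y(v)\notin\{0,\lambda(v)\}\}.$$

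**Proposition 7:** Let $y$ be proper and let $S=y^{-1}(0)$. Suppose that $|S|\le s\le b$ and $|N_H(F)|\le b$, and put $b'=b+(\gamma L+1)s$. There is a choice such that:

(a) at most $\gamma L|S\cap U|$ vertices of $\hat F$ lie outside the opened nodes;

(b) $|N_{H\setminus Y}(\hat F\cap U')|\le b'$ for every $U'\in\mathcal O$;

(c) $|\mathcal O|\le31b'$ and $\sum_{U'\in\mathcal O}|U'|\le31b'hL$.

*Proof:* Give each free cell $D$ the label of a largest component of $D\setminus S$, or any label if $D\subseteq S$. By Proposition 3, $|\hat F\cap D|\le3h|S\cap D|$. The part of $\hat F$ in attached cells lies in $F\setminus X$, so (3) bounds its size by $wb$. Thus $|\hat F|\le4hb$.

Call a cluster $C$ *light* if $|\hat F\cap C|\le|C|/4$. Since $y$ is proper, $N_C(\hat F\cap C)\subseteq S\cap C$. By Proposition 5, the set
$$F'=\bigcup_{C\text{ light}}(\hat F\cap Z_C)$$
has size at most $\gamma L|S\cap U|$. Among the nodes that meet $\hat F$ and are not light clusters, open the maximal ones. All proper ancestors of an opened node are then light.

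(a) If $v\in\hat F$ lies in no opened node, then the smallest node containing it is a light cluster $C$. Hence $v\in Z_C$, and so $v\in F'$.

(b) Let $v\in N_{H\setminus Y}(\hat F\cap U')\setminus S$, and let $u\in\hat F\cap U'$ be a neighbor of $v$. Then $y(v)=y(u)$. If $v\notin U$, the cell of $u$ is attached, so $u\in F$ and $v\in N_H(F)$.

If $v\in U$, then $v$ lies in the cell of $u$, so $v\in\hat F\setminus U'$. This cell is therefore a proper ancestor of $U'$. Let $C$ be the smallest ancestor of $U'$ containing $v$. The child of $C$ containing $u$ is a union of components of $C\setminus Z_C$ and does not contain $v$. Hence $v\in Z_C$, and so $v\in F'$. The neighborhood in (b) thus lies in $S\cup N_H(F)\cup F'$.

(c) The opened clusters have total size at most $4|\hat F|\le16hb$. As they are large, there are at most $16b$ of them. An opened small free cell meets $S$, so there are at most $s$ of these.

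By Proposition 6, at most $2b$ bundles of attached cells meet $F$. By Propositions 5 and 6, at most $(\gamma+2)|S\cap C|$ of the bundles that are children of a light cluster $C$ meet $\hat F$. Altogether, at most $3b+3\gamma Ls\le3b'$ opened nodes are not clusters, and each has size at most $5hL$. ∎

### C. The formulation

Fix a depth $d$ and positive rationals $w_1,\dots,w_d$. The only block of level $0$ is $(V,V)$. A block $(U,H)$ of level $j<d$ is decomposed with $w=w_{j+1}$, and each of its nodes $U'$ gives a block $(U',H\setminus Y)$ of level $j+1$.

For any labeling $y$, define the cost of a block with default label $i$ recursively. At level $d$, it is $|F|$. At earlier levels, it is the minimum over all choices of
$$|Y|+\Big|\hat F\setminus\bigcup\mathcal O\Big|+\sum_{U'\in\mathcal O}\operatorname{cost}(U',\lambda(U')). \tag{5}$$
The *cost of $y$* is that of the level-$0$ block with default label $1$.

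**Proposition 8:** A balanced labeling of cost $t$ can be made feasible by changing at most $kt$ labels to $0$.

*Proof:* We show, by induction from level $d$, that each block with default label $i$ has a set $R\subseteq H$, of size at most its cost, with the following property.

(∗) If $u\in F\setminus R$ has a neighbor $v\in H\setminus R$ with $y(v)\ne0$, then $y(v)=y(u)$.

At level $d$, take $R=F$. Otherwise, take an optimal choice, and let $R$ be the union of $Y$, of $\hat F\setminus\bigcup\mathcal O$, and of the sets obtained for the opened nodes. Let $u,v$ be as in (∗). If one of them is in $\hat F$, it lies in an opened node, and induction applies. Otherwise $y(u)=\lambda(u)\ne i$, so $u$ lies in a free cell. Then $v$ lies in the same cell, and $y(v)=\lambda(v)=y(u)$.

At level $0$, property (∗) says that relabeling $R$ with $0$ makes $y$ proper. Let $m=\min_{i\in K}|V_i\setminus R|$, and reduce every class larger than $m+q$ to that size. The result is feasible. Since $y$ was balanced, $m+q\ge|V_i|-|R|$ for all $i\in K$. Each class therefore loses at most $|R|$ vertices in total. ∎

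For $s\ge1$ and $2\le d\le\max\{2,\sqrt L\}$, put
$$\Lambda=31s\,(1+L(\gamma L+1)),\qquad \tau=\big\lceil n^{1/(d+1)}\Lambda^{d/2}\big\rceil,\qquad w_0=n,\qquad w_{j+1}=\Lambda^jw_j/\tau .$$

**Proposition 9:** With these parameters, every proper labeling with at most $s$ zeros has cost at most $3\beta L^3\tau$.

*Proof:* Apply Proposition 7 recursively. At level $0$ we have $N_V(F)\subseteq S$. By part (b), we may therefore take $b=s+j(\gamma L+1)s\le\Lambda/31$ at level $j$.

By part (c), the blocks reached at level $j$ number at most $\Lambda^j$. Their sets $U$ are disjoint and have total size at most $\beta L\Lambda^jw_j$. By (4), the terms $|Y|$ at level $j<d$ sum to at most
$$2\beta L^2\Lambda^jw_j/w_{j+1}=2\beta L^2\tau .$$
By part (a), the second terms of (5) sum over all levels to at most $d\gamma Ls\le\Lambda\le\tau$. Level $d$ contributes at most
$$\beta L\Lambda^dw_d=\beta L\,n\Lambda^{d(d+1)/2}/\tau^d\le\beta L\tau .$$
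The claim follows since $2\le d\le L$. ∎

*Proof of Theorem 1:* For $s\ge1$, let $\Delta(n,s)$ be the minimum of $n$ and the bounds of Proposition 9 over the allowed values of $d$. Associate with $s$ a decomposition attaining this minimum, using $d=0$ for the value $n$. For $s=0$, use a single level with $Y=\emptyset$, whose free cells and nodes are the components of $G$. Proper labelings without zeros then have cost $0$.

We have $\Lambda=O(sL^5)$, so $d=2$ gives $\Delta=O(sn^{1/3}L^9)$. For the other bound, let $\xi=\sqrt{2\ln n/\ln\Lambda}\le\sqrt L$. If $\xi\ge2$, then $d=\lfloor\xi\rfloor$ gives $\tau\le2\exp\sqrt{2\ln n\ln\Lambda}$. If $\xi<2$, this exponential already exceeds $n$.

Call a labeling with exactly $s'$ zeros *admissible* if it is balanced and has cost at most $\Delta(n,s')$ in the decomposition associated with $s'$. Let $Q_s$ be the convex hull of the admissible labelings with at most $s$ zeros. Proposition 9 gives $P_s\subseteq Q_s$. Proposition 8 and convexity bound the error by $k\Delta(n,s)$.

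It remains to describe $Q_s$ by a small linear system, which we do by the standard passage from dynamic programs to flows [12]. For each decomposition, build series-parallel networks, depending on a default label $i$, as follows.

- A vertex is represented by $k+1$ parallel arcs, one for each label. Arcs with a label outside $\{0,i\}$ cost $1$.
- A block of level $d$ is the series composition of the vertices of $U$.
- A node has two parallel branches. One is its block at the next level. The other is the series composition of its children and of its vertices that lie in no child.
- A free cell has $k$ parallel copies of its node network, one for each default label.
- A block of level $j<d$ is the series composition of an arc of cost $|Y|$, the vertices of $U\cap Y$ at zero cost, its free cells and its other roots.

Each source-sink path labels every vertex once. The least cost of a path giving $y$ is the cost of $y$, by (5). Each vertex is represented at most $(k(L+2))^d$ times, so the network has size $n^{O(k)}$.

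Expand the network by counters for the $k+1$ class sizes and for the cost, each at most $n$. Accept exactly the final counter values allowed for admissible labelings, and place the networks for $s'=0,\dots,s$ in parallel. The result is acyclic and has size $n^{O(k)}$. Its unit flows $f$ are the convex combinations of its source-sink paths. Hence $Q_s$ is described by the unit flow constraints and
$$x_v^i=\sum\{f_e:\text{arc }e\text{ gives label }i\text{ to }v\}. \tag{6}$$
This completes the proof. ∎

**Corollary:** Let $\zeta=\min\{n-\sum_ix^i(V):x\in Q_n\}$. The optimum of the BVKSP lies between $\zeta$ and $\zeta+k\Delta(n,\zeta)$, and a solution within the upper bound can be found in time $n^{O(k)}$. In particular, the integrality gap for the separator size is $O(kn^{1/3}\log^9n)$.

*Proof:* We have $P\subseteq Q_n$, and the minimum is attained by a path whose labeling has exactly $\zeta$ zeros. Apply the proof of Proposition 8 with the choices made along this path. ∎

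The system for $Q_n$ can be added to either formulation of [1]. In the exponential-size one, the equations (6) only change the vertex profits of the pricing problem, which remains polynomial. Without this system, the instance of Proposition 2 has gap at least $n/(2k)$.

## IV. Lower bound for arbitrary linear relaxations

We use a sparse random hypergraph, as in [6], but place it in the objective rather than in the graph. The argument follows the factorization method of Yannakakis [13]. The truncated density below comes from pseudo-calibration [14], and the partition into dense parts comes from [15], [16]. Brown-Cohen and Raghavendra [17] combined these tools for random constraint satisfaction problems.

### A. The graph

Throughout this section, $k$ and $q$ are fixed and $n$ is large. Let $\varepsilon=1/(5\cdot1600^2)$ and $\nu=\min\{s-k,\lfloor n^\varepsilon\rfloor\}$. Let $r$ be the largest multiple of $16$ with $\nu^{5r^2}\le n$, so that $1600\le r\le\sqrt{\ln n}$. Put
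$$p=\nu^{r/16},\qquad M=p^{64},\qquad \rho=p^{-4r}=M^{-r/16},\qquad D=\lfloor\sqrt\nu/(2r)\rfloor,\qquad t=\lceil p/10\rceil .$$
We write $[a]=\{1,\dots,a\}$.

There are sets $\Gamma(c)\subseteq[\nu]$, for $c\in[p]$, of size at most $r$, whose unions $\Gamma(J)=\bigcup_{c\in J}\Gamma(c)$ satisfy
$$|\Gamma(J)|\ge3r|J|/4\qquad\text{whenever }|J|\le2D. \tag{7}$$
To see this, form each set by $r$ independent uniform draws. Failure for a given $j$-set requires at least $rj/4$ repeated draws, which has probability at most $2^{rj}\nu^{-rj/8}$. The total failure probability is at most $\sum_{j\ge1}(2\nu^{-1/16})^{rj}<1$.

The graph $G$ has three kinds of vertices.

- There is a *hub* $(u,a)$ for each $u\in[\nu]$ and $a\in[M]$.
- There is a *tuple* $(c,\alpha)$ for each $c\in[p]$ and $\alpha\in[M]^{\Gamma(c)}$. It is adjacent to the hubs $(u,\alpha_u)$, $u\in\Gamma(c)$. Let $\Omega$ be the set of tuples.
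- There are further sets $A_1,\dots,A_k$. The set $A_2$ is completely joined to the hubs, and the other sets consist of isolated vertices.

With $m=\lfloor(n-\nu)/k\rfloor$, take $|A_1|=m-p$ and $|A_i|=m$ for $i\ge3$. Choose $|A_2|$ so that there are $n$ vertices. There are at most $n^{0.9}$ hubs and at most $n^{0.9}$ tuples, so this is possible and $|A_2|\ge|\Omega|$. The graph is bipartite.

For $z\in[M]^\nu$, write $z_c$ for its restriction to $\Gamma(c)$. Define a labeling $x^z$ as follows. Give label $0$ to the hubs $(u,z_u)$ and to $n-\nu-km<k$ fixed *spare* vertices of $A_2$. Give label $1$ to $A_1$ and to the $p$ tuples $(c,z_c)$. Give label $i$ to $A_i$ for $i\ge3$, and label $2$ to everything else. This labeling is proper and its $k$ classes have size $m$, so $x^z\in P_s$.

Call $\mathcal H\subseteq\Omega$ *sparse* if every set of at most $2p$ hubs contains the neighborhoods of fewer than $t$ members of $\mathcal H$. Let $\operatorname{val}(z,\mathcal H)$ be the number of $c\in[p]$ with $(c,z_c)\in\mathcal H$.

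**Proposition 10:** If $G$ has an $s$-relaxation $Q$ of size $R$ and error at most $p/4$, then there are $[0,1]$-valued functions $f_l,g_l$ such that, for all $z$ and all sparse $\mathcal H$,
$$\frac12-\frac{\operatorname{val}(z,\mathcal H)}p=\sum_{l=0}^Rf_l(z)\,g_l(\mathcal H). \tag{8}$$

*Proof:* For a labeling, let $a$ count the non-spare vertices that lie in some $A_i$ and do not have label $i$. Let $e$ count the hubs with label $0$. Put
$$\ell=|V_1\cap\mathcal H|-a-e .$$
This is an affine function of the incidence vector, with coefficients in $[-1,1]$. Moreover, $\ell(x^z)=\operatorname{val}(z,\mathcal H)-\nu$.

We claim that $\ell\le t$ for every feasible labeling. Balance gives
$$m-p-a+|V_1\cap\Omega|\le|V_1|\le n/k+q,$$
so $|V_1\cap\Omega|-a\le2p$. This settles the case $e>2p$. If no vertex of $A_2$ has label $2$, then $a\ge|\Omega|-k$, and so $\ell\le k\le t$. In the remaining case, no hub has label $1$. All neighbors of the tuples in $V_1$ are then among the $e\le2p$ hubs with label $0$, and sparseness proves the claim.

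By the error bound, $\ell+\nu\le t+p/4+\nu\le p/2$ on $Q$. Fix a lift of each $x^z$ to the system describing $Q$. By Farkas' lemma, the slack of $\ell+\nu\le p/2$ is a nonnegative combination of the $R$ slacks of this system and the constant $1$. Dividing by $p$ gives (8) with nonnegative functions. Each product is at most $1/2$ everywhere, so its two factors can be rescaled into $[0,1]$. ∎

### B. The size of the factorization

Let $z$ be uniform. Independently, let $\mathcal H$ contain each tuple independently with probability $\rho$. A set of $2p$ hubs contains the neighborhoods of at most $p(2p)^r\le p^{1+2r}$ tuples. Hence
$$\Pr[\mathcal H\text{ is not sparse}]\le(\nu M)^{2p}(p^{1+2r}\rho)^t\le p^{(1301-2r)t}\le\rho^{t/4}\le\rho^{3D}. \tag{9}$$

Define
$$\eta_c=\rho^{-1}\mathbf 1[(c,z_c)\in\mathcal H]-1,\qquad \chi_J=\prod_{c\in J}\eta_c,\qquad \mu=\sum_{J\subseteq[p],\,|J|\le D}\chi_J .$$
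Then $|\mu|\le(2p/\rho)^D\le\rho^{-2D}$. For fixed $z$, the variables $\eta_c$ are independent, with mean $0$ and variance $1/\rho-1$. Consequently $\mathbb E\mu=1$, and $\mathbb E[\mu\,\rho(1+\eta_c)]=1$ for every $c$. This gives
$$\mathbb E\Big[\mu\Big(\frac12-\frac{\operatorname{val}}p\Big)\Big]=-\frac12. \tag{10}$$

**Proposition 11:** For all $[0,1]$-valued functions $f(z)$ and $g(\mathcal H)$, we have $\mathbb E[\mu fg]\ge-4\cdot2^{-D/2}$.

*Proof:* By averaging over level sets, we may assume that $f$ is the indicator of a set $\mathcal Z\subseteq[M]^\nu$.

*Partition of $\mathcal Z$.* Repeat the following step while the remaining set has density at least $M^{-rD/8}=\rho^{2D}$ in $[M]^\nu$. Choose a largest $I\subseteq[p]$, with $|I|\le2D$, such that some value of $z_{\Gamma(I)}$ has probability at least $M^{-r|I|/2}$ in the remaining set. The empty set qualifies. Remove the *part* on which $z_{\Gamma(I)}$ takes that value.

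By (7), $M^{-rD/8}M^{-r|I|/2}\le M^{-3r|I|/4}$, so $|I|\le D/2$. By maximality, within the part,
$$\max_\alpha\Pr[z_{\Gamma(J)}=\alpha]\le M^{-r|J|/2}=\rho^{8|J|}\qquad(J\cap I=\emptyset,\ |J|\le D). \tag{11}$$
The set left at the end contributes at most $\rho^{2D}(2p/\rho)^D\le2^{-D}$ to $\mathbb E[\mu fg]$ in absolute value.

*Moments on one part.* Fix a part. For $J$ as in (11), let $\psi_J(\mathcal H)$ be the average of $\chi_J$ over the part, and put $j=|J|$. Then $\rho^j\psi_J$ is a multilinear polynomial of degree $j$ in the variables $\mathbf 1[\omega\in\mathcal H]-\rho$, $\omega\in\Omega$. Its coefficients are the probabilities in (11), so their squares sum to at most $\rho^{8j}$.

These variables are independent, have mean $0$ and lie in $[-1,1]$. By convexity in each variable, replacing them by uniform signs does not decrease the moment of order $4D$. Bonami's inequality [18, Theorem 9.21] states that $\|\varphi\|_a\le(a-1)^{j/2}\|\varphi\|_2$ for $a\ge2$ and every polynomial $\varphi$ of degree at most $j$ in uniform signs. Therefore
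$$\|\psi_J\|_{4D}\le(2\sqrt D\,\rho^3)^j .$$

Call $\mathcal H$ *good* for the part if $|\psi_J|\le(\rho/(2p))^{|J|}$ for all these $J$. Since $4p\sqrt D\rho\le1$, Markov's inequality bounds the probability that $\mathcal H$ is not good by $\sum_{j\ge1}p^j\rho^{4Dj}\le2p\rho^{4D}$. These sets contribute at most $2p\rho^{2D}\le2^{-D}$ in absolute value to the expectation on the part.

*Good sets.* For fixed $\mathcal H$, the variables $\eta_c$ with $c\in I$ are constant on the part. The average of $\mu$ over the part is thus
$$\sum_{J\cap I=\emptyset,\ |J|\le D}\psi_J\,\phi_J,\qquad\text{where }\ \phi_J=\sum_{I'\subseteq I,\ |I'|\le D-|J|}\chi_{I'} .$$
If $|J|\le D/2$, then $\phi_J=\prod_{c\in I}(1+\eta_c)\ge0$, independently of $J$. For good $\mathcal H$, the corresponding $\psi_J$ sum to at least $1-\sum_{j\ge1}(\rho/2)^j\ge0$.

If $|J|>D/2$, then $|\phi_J|\le\rho^{-|I|}\le\rho^{-|J|}$. For good $\mathcal H$, these terms have total absolute value at most $\sum_{j>D/2}2^{-j}\le2^{1-D/2}$.

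The expectation of $\mu g$ on each part is therefore at least $-2^{1-D/2}-2^{-D}$. Weighting the parts by their densities and adding the set left at the end proves the claim. ∎

*Proof of Theorem 2:* Suppose that an $s$-relaxation has size $R$ and error at most $p/4$. Extend the functions $g_l$ in (8) by $0$ to sets that are not sparse. By (9), (10) and Proposition 11,
$$-4(R+1)2^{-D/2}\le\sum_l\mathbb E[\mu f_lg_l]\le-\tfrac12+\rho^D\le-\tfrac14 .$$
Hence $R+1\ge2^{D/2-4}$.

We have $2\nu\ge\min\{s,n^\varepsilon\}\ge\ln^4n$, so $r\le(2\nu)^{1/8}$ and $D\ge\nu^{3/8}/3$. For large $n$, this gives $R>2^{\min\{s^{1/3},\,n^{\varepsilon/3}\}}$.

Finally, $r\ge\frac12\sqrt{\ln n/(5\ln\nu)}$ and $\ln\nu\ge\frac\varepsilon2\ln s$. Thus $p/4\ge\exp(c_1\sqrt{\ln n\ln s})$ for a suitable absolute constant $c_1\le\varepsilon/3$. ∎

## V. Conclusion

For fixed $k$, a polynomial-size flow system replaces the linear error of the known BVKSP relaxations by $\exp(O(\sqrt{\ln n\ln s}))$ for separators of size at most $s$, where $s\ge\ln n$. For fixed $k,q$ and $\ln^4n\le s\le n$, no polynomial-size linear program improves this worst-case bound beyond the constant in the exponent, even if it is designed for the given graph.

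The best constant remains open. Theorem 2 concerns the distance to the polytope, so it does not show that the integrality gap in the Corollary is optimal. We have not tested the formulation computationally.
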